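# EXPONENTIAL LOWER BOUNDS FOR THE MULTIPLIER EMBEDDING WITH PENALTY $e^{1/u}$ ON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

The multiplier embedding of Bouza Allende and Guddat turns a nonlinear program into a one-parametric problem, whose critical points are followed from $t=0$ to $t=1$ within a large ball. Its regularity theorems, stated for the penalty $\chi(u)=e^{1/u}$, $u<0$, tell which singularities remain after a perturbation, but not how many. We show that for this penalty their number can be exponential, even on linear programs. If the ball is large enough, there is a linear program with $n$ variables and $(k+1)n$ inequalities on which every path from the starting point to $t=1$ crosses the interval $0.1\le t\le 0.9$ at least $(2k+1)^n$ times. This persists under all perturbations of the normalized data within a $C^1$-tolerance independent of $n$. On a second linear program, following critical points in the interior of the ball with increasing $t$ takes at least $3^{n-1}$ jumps. Finally, we consider all penalties with $\chi'<0$ on $(-\infty,0)$. For large balls, exponentially many turning points occur in the interior, on linear programs with a non-empty bounded solution set, exactly when $\chi^2$ is not convex.

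*Keywords:* multiplier embedding, Jongen–Jonker–Twilt regularity, turning points, jumps, lower bounds

*Classification:* 90C31, 90C05, 90C60

## 1. INTRODUCTION

We start from the nonlinear program

$$(P)\qquad \min\{f(x)\mid h_i(x)=0,\ i=1,\dots,m,\quad g_j(x)\ge0,\ j=1,\dots,s\}$$

with $C^3$ data. An embedding joins $P$ to a trivial problem by a family of problems depending on $t\in[0,1]$. A path-following method then tracks the generalized critical (g.c.) points of this family. This is locally possible at points of the five types of Jongen et al. [8]. At a turning point the method either continues with $t$ reversed or jumps to another branch, see Guddat et al. [7].

Bouza Allende and Guddat [2] proposed an embedding that models the multipliers method. It writes each inequality as an equation $\chi(g_j(x))=0$, with a $C^\infty$ penalty function $\chi$, and confines all variables to a ball of radius $\sqrt p$. They suggest two functions, which vanish for $u\ge0$ and are given for $u<0$ by

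$$\chi_1(u)=e^{1/u},\qquad \chi_2(u)=-ue^{1/u}.$$

Their perturbation and genericity theorems concern $\chi_1$. Under additional conditions, they state that after almost every perturbation of $P$ the g.c. points with $0<t<1$ are of the standard types.

The natural strengthening would be a polynomial bound on the number of singularities, at least for convex problems or after a random perturbation. We prove that no such bound exists, even when both restrictions are made.

* For $\chi_1$ and large $p$, a linear program with $n$ variables and $(k+1)n$ inequalities forces $(2k+1)^n-1$ reversals of $t$, each of amplitude at least $0.8$. Perturbations within a tolerance independent of $n$ cannot lower this bound (Theorem 4.1).
* For $\chi_1$, jumps between points in the interior of the ball do not remove the difficulty. A linear program whose matrix is close to the $n\times n$ identity needs $3^{n-1}$ of them if $t$ is to increase, whatever rule selects them (Theorem 4.3).
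* Among penalties with $\chi'<0$ on $(-\infty,0)$, and for large $p$, convexity of $\chi^2$ is the exact dividing line. If it holds, a convex program with a non-empty bounded solution set has no interior singularity for $t<1$. If it fails, some linear program has at least $3^n-1$ (Theorem 4.5).

Exponential lower bounds are known for several paths attached to convex problems. See Murty [12] for parametric linear programming, Gärtner et al. [5] and Mairal and Yu [10] for regularization paths, and Allamigeon et al. [1] for the central path. Those paths are monotone in the parameter, and the bounds count breakpoints or curvature. For the shadow-vertex path and the Lasso, random perturbation leads to polynomial bounds, see Spielman and Teng [15] and Li and Singer [9]. Exponentially many reversals of $t$ were obtained by Goldberg et al. [6] for homotopies that compute Brouwer fixed points and Nash equilibria, which are themselves hard problems. Here the reversals occur on linear programs with evident solutions, and they survive perturbation. We know of no earlier bound of this kind.

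The constructions use several known devices. Uncoupled equations with a common right-hand side form the mountain-climbing problem, see Whittaker [16]. Nested loops are familiar from hysteresis models, see Ferrari et al. [4], and Muhaxheri and Santangelo [11] observed exponential growth of bifurcation counts numerically in such a model. Deza et al. [3] used redundant constraints to bend the central path. Rapidly decreasing weights, which make a symmetric system act as a triangular one, are used for Hopfield networks, see Šíma and Orponen [14]. Our contribution is to produce these effects with linear data and a prescribed penalty.

Section 2 recalls the embedding and reduces it to an unconstrained family. Section 3 gives an example in which the turning points can be counted exactly. Section 4 contains the three theorems.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

### The embedding

Throughout, $\chi\in C^\infty(\mathbb R)$ satisfies $\chi(u)=0$ for $u\ge0$ and $\chi'(u)<0$ for $u<0$. Both $\chi_1$ and $\chi_2$ do so. Put

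$$c(x)=\big(h_1(x),\dots,h_m(x),\chi(g_1(x)),\dots,\chi(g_s(x))\big).$$

We write $\nu$ and $\omega$ for the variables $(\lambda,\mu)$ and $(v,w)$ of [2], and $y=(x,\nu,\omega)$. The embedding [2, (7)–(8)] is

$$\begin{aligned}\min\quad& t\,[f(x)-\nu^Tc(x)]+(1-t)\,[\|x\|^2-\|\nu\|^2]+\|\omega\|^2\\ \text{s.t.}\quad& t\,c(x)+(1-t)\,\omega=0,\qquad \|y\|^2\le p .\end{aligned}\tag{1}$$

A feasible point is a g.c. point if the $y$-gradients of the objective and of the active constraints are linearly dependent. Let $\Sigma_{gc}$ be the set of g.c. points $(y,t)$ with $t\in[0,1]$. The starting point is $(0,0)$. We call a g.c. point *inner* if $t<1$ and $\|y\|^2<p$, and denote the set of inner points by $\Sigma^\circ$.

At an inner point the gradients of the equality constraints are linearly independent and no inequality is active. Hence only two of the five types can occur.

* *Type 1.* The Hessian of the Lagrangian, restricted to the tangent space, is non-singular.
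* *Type 3* (quadratic turning point). This restricted Hessian has corank one, the Jacobian of the Lagrange system with respect to variables, multipliers and $t$ has full rank, and $t$ has a non-degenerate critical point on the solution curve.

### Reduction to the variable $x$

Define

$$r=\frac t{1-t},\qquad R=R(r)=r^2\Big(r+\frac54\Big),\qquad \psi(u)=\chi(-u)^2,$$

$$\Psi(x)=\|c(x)\|^2=\sum_i h_i(x)^2+\sum_j\psi(-g_j(x)),$$

$$V(x,r)=rf(x)+\|x\|^2+R(r)\Psi(x),\qquad Z=\{(x,r)\mid r\ge0,\ \nabla_xV(x,r)=0\}.$$

A point of $Z$ is *non-degenerate* if $\nabla_x^2V$ is non-singular. It is a *fold* if $\nabla_x^2V$ has corank one, $D_{(x,r)}\nabla_xV$ has full rank, and $r|_Z$ has a non-degenerate critical point there. The only point of $Z$ with $r=0$ is $(0,0)$, and it is non-degenerate.

**Lemma 2.1.** A point $(y,t)$ with $0\le t<1$ is inner if and only if $(x,r)\in Z$, $\nu=-rc(x)/2$, $\omega=-rc(x)$ and

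$$\|x\|^2+\tfrac54r^2\Psi(x)<p.\tag{2}$$

Points of Type 1 correspond to non-degenerate points of $Z$, and points of Type 3 to folds.

*Proof.* Let $\alpha$ be the multiplier of the equality constraints. Apart from the $x$-equation, the Lagrange system reads

$$tc+2(1-t)\nu=0,\qquad 2\omega-(1-t)\alpha=0,\qquad tc+(1-t)\omega=0 .$$

This is a non-singular linear system for $(\nu,\omega,\alpha)$, with solution $\nu=-rc/2$, $\omega=-rc$, $\alpha=-2r(1+r)c$. So $\|y\|^2$ is the left-hand side of (2). The $x$-equation

$$t\nabla f+2(1-t)x-t\,Dc^T(\nu+\alpha)=0$$

becomes $(1-t)\nabla_xV=0$.

Eliminating a non-singular block preserves the rank deficiency of the Jacobian, with or without the $t$-column. It also represents the solution set as a graph over $Z$. The corank of the Jacobian without the $t$-column is that of the restricted Hessian, so the types correspond as claimed. $\square$

If $\omega$ is eliminated and the ball is ignored, $(1-t)V$ is the maximum over $\nu$ of the objective of (1). The minimizers of $V$ are therefore the min–max points that the embedding is designed to follow. For convex programs, meaning $f$ convex, $h_i$ affine and $g_j$ concave, they lead to a solution.

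**Lemma 2.2.** Let $P$ be convex with a non-empty bounded solution set. Then $V(\cdot,r)$ has a global minimizer for each $r\ge0$. If $p$ is large enough, all these minimizers satisfy (2). Their limit points as $r\to\infty$ solve $P$.

*Proof.* Let $x^*$ solve $P$ and put $f^*=f(x^*)$. Convexity gives $f^*-f(x)\le C(1+\|x\|)$ for some $C$, so $V(\cdot,r)$ is coercive. A minimizer $x$ satisfies

$$\|x\|^2+R\,\Psi(x)\le\|x^*\|^2+r(f^*-f(x)).\tag{3}$$

Hence $\frac12\|x\|^2+R\Psi(x)=O(1+r^2)$. This bounds the left-hand side of (2) for bounded $r$, and shows that $\Psi(x)\to0$ as $r\to\infty$. Also, (3) gives $f(x)-f^*\le\|x^*\|^2/r$.

Since $\psi$ increases strictly on $[0,\infty)$, the convex function $W=\max\{f-f^*,|h_i|,-g_j\}$ satisfies $\limsup_{r\to\infty}W(x)\le0$. The set $\{W\le0\}$ is the solution set, so $\{W\le1\}$ is bounded [13, Corollary 8.7.1]. Thus $x$ stays bounded and its limit points solve $P$. Now (3) gives $R\Psi(x)=O(r)$, that is, $r^2\Psi(x)=O(1)$ as $r\to\infty$. $\square$

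### Counting turning points

Let $\rho$ be a continuous, strictly increasing function of $r$, and let $L<H$. A *crossing* of $[L,H]$ is a piece of a path with $\rho\le L$ at one end and $\rho\ge H$ at the other. When crossings are counted, the pieces may share only endpoints.

**Lemma 2.3.** An arc in $Z$ that consists of non-degenerate points and folds, and has $K$ crossings of an interval, contains at least $K-1$ folds.

*Proof.* There are $K+1$ successive points at which $\rho$ is alternately $\le L$ and $\ge H$. They yield $K-1$ distinct local extrema of $r$ in the interior of the arc. At a non-degenerate point $r$ is a local coordinate, so these extrema are folds. $\square$

For $\chi=\chi_1$ and $u>0$ we have $\psi(u)=e^{-2/u}$ and

$$\psi'(u)=\frac{2}{u^2}e^{-2/u},\qquad \psi''(u)=\frac{4(1-u)}{u^4}e^{-2/u},\qquad \psi'''(u)=\frac{4(3u^2-6u+2)}{u^6}e^{-2/u}.\tag{4}$$

## 3. NESTED LOOPS AND AN EXPLICIT EXAMPLE

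Consider, for $a_i,b_i>0$, the linear program

$$\min\ 0\quad\text{s.t.}\quad a_ix_i-b_i\ge0,\qquad i=1,\dots,n.\tag{5}$$

The equations of $Z$ are $2x_i=Ra_i\psi'(b_i-a_ix_i)$. They force $0\le x_i<b_i/a_i$ and are equivalent to

$$\varphi_i(x_i)=R,\quad i=1,\dots,n,\qquad\text{where}\quad \varphi_i(x)=\frac{2x}{a_i\psi'(b_i-a_ix)} .\tag{6}$$

Each $\varphi_i$ vanishes at $0$, is positive on $(0,b_i/a_i)$, and tends to infinity at $b_i/a_i$.

We call $[L,H]$, with $L<H$, a *loop* of such a function $\varphi$ if there are points $\xi<\xi'$ with

$$\varphi(\xi)=H,\qquad\varphi(\xi')=L,\qquad \varphi(x)\le H\ \text{ for }x\le\xi',\qquad\varphi(x)\ge L\ \text{ for }x\ge\xi .$$

**Lemma 3.1.** Suppose that all critical points of the $\varphi_i$ are non-degenerate and that no two of these functions share a critical value. Suppose also that each $\varphi_i$ has a loop $[L_i,H_i]$, with

$$L_n<\dots<L_1<H_1<\dots<H_n .$$

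Then $Z$ consists of non-degenerate points and folds. The component $\Gamma$ of $(0,0)$ is a half-line along which $r\to\infty$, and a compact initial arc of $\Gamma$ contains at least $3^n-1$ folds.

*Proof.* We have $\partial_iV=a_i\psi'(b_i-a_ix_i)\,(\varphi_i(x_i)-R)$. At a point of $Z$ at most one $\varphi_i'(x_i)$ vanishes. If none does, the point is non-degenerate. If $\varphi_i'(x_i)=0$, then $r>0$, the Jacobian has full rank, and $x_i$ is a local coordinate on $Z$. Since $R=\varphi_i(x_i)$, the point is a fold.

So $Z$ is a one-dimensional manifold with the single boundary point $(0,0)$, and $\Gamma$ is a half-line. The sets $\Gamma\cap\{r\le\text{const}\}$ are compact, hence $r\to\infty$ along $\Gamma$.

Take $\rho=R$ and $[L_{n+1},H_{n+1}]=[0,H_n+1]$. Consider a crossing of $[L_{i+1},H_{i+1}]$. By the definition of a loop, $x_i<\xi_i$ at its low end and $x_i>\xi_i'$ at its high end. In between, $x_i$ passes through $\xi_i$ and afterwards through $\xi'_i$, where $R=H_i$ and $R=L_i$ respectively. This gives three crossings of $[L_i,H_i]$.

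By induction, an initial arc ending at $R=H_{n+1}$ has $3^n$ crossings of $[L_1,H_1]$. Lemma 2.3 completes the proof. $\square$

For $\chi_1$, the loops are nested as soon as the constraints $x_i\ge1$ are given different scales larger than $4$.

**Proposition 3.2.** Let $\chi=\chi_1$, $4<a_1<\dots<a_n$ and $p\ge n+\frac4{27}\sum_ia_i$. For the program

$$\min\ 0\quad\text{s.t.}\quad a_i(x_i-1)\ge0,\qquad i=1,\dots,n,$$

the set $\Sigma^\circ$ is a single curve starting at $(0,0)$, along which $t\to1$ and $x\to(1,\dots,1)$. Exactly $3^n-1$ of its points are of Type 3, and all others are of Type 1.

*Proof.* By (4) and (6), $\varphi_i(x)=\varphi(x,a_i)$, where

$$\varphi(x,a)=ax(1-x)^2\exp\frac2{a(1-x)} .$$

Differentiation gives

$$\partial_x\log\varphi=\frac{(1-x)(1-3x)+2x/a}{x(1-x)^2},\qquad \partial_a\log\varphi=\frac{1-x-2/a}{a(1-x)} .$$

The first numerator is a quadratic polynomial, positive at $0$ and at $1$. At $x=1-2/a$ it equals $\frac2a(\frac4a-1)<0$. So $\varphi(\cdot,a)$ has exactly two critical points, both non-degenerate. They are a maximum to the left of $1-2/a$, with value $H(a)$, and a minimum to the right, with value $L(a)$. The second formula shows that $H'(a)>0$ and $L'(a)<0$. Lemma 3.1 therefore applies.

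At a fold caused by $x_i$ we have $R\in\{L_i,H_i\}$. The equation $\varphi_j(x_j)=R$ then has one solution for $j<i$ and three for $j>i$. Thus $Z$ has exactly $\sum_i2\cdot3^{n-i}=3^n-1$ folds, and by Lemma 3.1 all of them lie on $\Gamma$. On any other component $r$ would attain a positive minimum, which would be a further fold. Hence $Z=\Gamma$. By (6), $x\to(1,\dots,1)$ as $r\to\infty$.

Finally, on $Z$ we have $\|x\|^2<n$ and

$$\tfrac54r^2\Psi\le R\Psi=\sum_ia_ix_i(1-x_i)^2\le\tfrac4{27}\sum_ia_i .$$

So (2) holds on all of $Z$. $\square$

The numerical examples in [2] use $p=50$. With this value we may take $n=17$ and $a_i=i+4$. The curve then has exactly $129\,140\,162$ turning points.

## 4. MAIN RESULTS

### Turning points that survive perturbation

Fix $n,k\ge1$ and $m\ge0$, and put

$$N=n+m,\qquad s=(k+1)n,\qquad a_i=(20k)^{3i},\qquad b_j=1+\frac jk,\qquad\Omega=[-1,3]^N .$$

We consider the following problems in $\mathbb R^N$:

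$$\begin{aligned}\min\quad&x_1+\dots+x_N+\Delta(x)\\ \text{s.t.}\quad&g_{i0}(x)=x_i+\Delta_{i0}(x)\ge0,&&1\le i\le n,\\ &g_{ij}(x)=a_i\big(x_i-b_j+\Delta_{ij}(x)\big)\ge0,&&1\le i\le n,\ 1\le j\le k,\\ &h_i(x)=x_i+\Delta_{i0}(x)=0,&&n<i\le N.\end{aligned}\tag{7}$$

The perturbations are arbitrary $C^3$ functions that satisfy on $\Omega$, for every $l$,

$$|\partial_l\Delta|\le\frac1{10},\qquad|\Delta_{i0}|\le\frac1{10},\qquad|\Delta_{ij}|\le\frac1{10k}\ \ (j\ge1),\qquad\sum_{i=1}^N\max_j|\partial_l\Delta_{ij}|\le\frac1{10}.\tag{8}$$

Without perturbations, (7) is a linear program with a unique solution. The equality constraints are optional. They are included so that the assumption $m>1$ of [2] can be met.

**Theorem 4.1.** Let $\chi=\chi_1$ and $p\ge(m+s)a_{n+1}$. There is $t^*<1$, depending only on $n$ and $k$, such that the following holds for every problem (7) satisfying (8).

(a) Along every continuous path in $\Sigma_{gc}$ from $(0,0)$ to a point with $t\ge t^*$, the parameter $t$ crosses $[0.1,\,0.9]$ at least $(2k+1)^n$ times.

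(b) If all inner points with $t\le t^*$ are of Type 1 or 3, then an arc of inner points joins $(0,0)$ to the level $t=t^*$. It contains at least $(2k+1)^n-1$ points of Type 3.

*Proof.* Let $\rho=R/(1+r)$. This function increases strictly and satisfies $r^2\le\rho\le\frac54r^2$. Put

$$L_i=\frac{28}{a_i},\qquad H_i=\frac{a_i}{17k^3},\qquad i=1,\dots,n+1,$$

and let $t^*$ and $r^*$ correspond to $\rho=H_{n+1}$.

By (4), $\psi'$ increases up to $u=1$ and then decreases, with $\psi'(1)=2e^{-2}<\frac13$. We also use

$$\psi'(u)\le\frac2{u^2}\ \ (u\ne0),\qquad\psi'(u)\ge\frac1{4u^2}\ \ (u\ge1),\qquad\psi'(u)\ge\frac14\ \ (0.9\le u\le1.1).$$

The last inequality holds because $\psi'(0.9)$ and $\psi'(1.1)$ both exceed $0.26$.

*Step 1: the equations nearly decouple.* Let $(x,r)\in Z$ with $x\in\Omega$. For $i\le n$ define

$$G_i=\psi'(-g_{i0}(x))+a_i\sum_{j=1}^k\psi'(-g_{ij}(x)),\qquad F_i=RG_i .$$

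For $i>n$ define $F_i=-2Rh_i(x)$, and let $F=\max_i|F_i|$. All terms of $G_i$ are non-negative. So the equation $\partial_lV=0$ and (8) give

$$|F_l-r-2x_l|\le\frac{r+F}{10}.$$

Choosing $l$ with $|F_l|=F$, we find $F\le(11r+60)/9$. Therefore, for every $l$,

$$\tfrac79r+2x_l-\tfrac23\ \le\ F_l\ \le\ \tfrac{11}9r+2x_l+\tfrac23 .\tag{9}$$

In particular, for $l\le n$,

$$\rho\,G_l\le7,\qquad\text{and}\qquad\rho\,G_l\ge\tfrac34\ \text{ if }x_l\ge1.\tag{10}$$

*Step 2: the path stays in $\Omega$ and is inner.* If $x_l=3$, then $F_l\le0$, contradicting (9). If $x_l=-1$, then $F_l\ge R/4$. The convex function $R$ lies above its tangent at $r=1$, so

$$F_l\ge\tfrac14\big(\tfrac{11}2r-\tfrac{13}4\big)>\tfrac{11}9r-\tfrac43,$$

again contradicting (9). Thus no point of $Z$ has $x\in\partial\Omega$.

On $\Omega$ we have $\Psi\le10(m+s)$. For $x\in\Omega$ and $r\le r^*$, it follows that

$$\|x\|^2+\tfrac54r^2\Psi\le9N+\tfrac{25}{34}(m+s)a_{n+1}<p .$$

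Take a path as in (a) and stop it when it first reaches $t^*$. It begins with inner points that have $x$ in the interior of $\Omega$. At a first point where this failed, continuity would give $(x,r)\in Z$, $x\in\Omega$ and $\|y\|^2=\|x\|^2+\frac54r^2\Psi$. The two facts just proved exclude this. So the stopped path projects to a path in $Z$ with $x\in\Omega$.

*Step 3: the position of $x_l$ controls $\rho$.* Fix $l\le n$, and write $a=a_l$ and $\zeta_j=b_j-\frac1{2k}$. Note that $g_{l0}>0$ when $x_l\ge1$. From (10) we obtain four implications.

(i) If $x_l\ge1$, then $G_l\le ka/3$. Hence $\rho\ge9/(4ka)>L_{l+1}$.

(ii) If $x_l=\zeta_j$ with $1\le j\le k$, then $|g_{lj'}|\ge2a/(5k)$ for all $j'\ge1$. So $G_l\le25k^3/(2a)$, and $\rho\ge3a/(50k^3)\ge H_l$.

(iii) If $g_{lj}=-1$ for some $j\ge1$, then $G_l\ge a/4$. Hence $\rho\le L_l$.

(iv) If $g_{lk}\le-1$, then $1\le-g_{lk}\le3.1a$. So $G_l\ge1/(40a)$, and $\rho\le280a<H_{l+1}$.

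*Step 4: crossings multiply.* Consider a crossing of $[L_{l+1},H_{l+1}]$, traversed from its low end. At that end $x_l<1$, by (i). At the high end $g_{lk}>-1$, by (iv), and therefore $x_l>\zeta_k$.

Let $\theta_1<\dots<\theta_k$ be the first times at which $x_l=\zeta_1,\dots,\zeta_k$, and let $\theta_{k+1}$ be the high end. By (ii), $\rho\ge H_l$ at $\theta_1,\dots,\theta_k$. Moreover, $g_{lj}<-1$ at $\theta_j$ and $g_{lj}>-1$ at $\theta_{j+1}$. By (iii), $\rho\le L_l$ somewhere between these two times. Together with the two ends, this gives $2k+1$ crossings of $[L_l,H_l]$.

The stopped path crosses $[L_{n+1},H_{n+1}]$, so it crosses $[L_1,H_1]$ at least $(2k+1)^n$ times. Now $\rho\le L_1\le28/8000$ implies $t<0.1$, and $\rho\ge H_1=8000/17$ implies $t>0.9$. This proves (a).

For (b), consider the component of $(0,0)$ in $Z\cap(\Omega\times[0,r^*])$. By Step 2, its points give inner points and avoid $\partial\Omega$. If it did not reach $r^*$, it would be a compact one-dimensional manifold with exactly one boundary point, which is impossible. So the required arc exists, and (a) and Lemma 2.3 give the count. $\square$

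**Remark 4.2.** The perturbations in [2] add a quadratic function to $f$ and an affine function to each constraint. If every entry of their coefficient matrices and vectors is at most $1/(100N)$ in absolute value, then (8) holds.

By [2, Lemma 4.6 and its proof], for $m>1$ and almost every such perturbation, the g.c. points with $0<t<1$, independent active gradients and $1-t+\delta\neq0$ are of Type 1, 2 or 3. Here $\delta$ is the multiplier of the ball constraint. At inner points $\delta=0$ and Type 2 cannot occur, so the hypothesis of (b) is satisfied. Thus the perturbations in this range that regularize the curve leave it with exponentially many turning points.

### A lower bound on the number of jumps

A method that jumps at constant $t$, instead of reversing $t$, produces a selection $t\mapsto y(t)$ of g.c. points that is continuous between jumps. The next theorem applies to all selections of inner points.

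**Theorem 4.3.** Let $\chi=\chi_1$ and $n\ge1$. There is a linear program

$$\min\ \gamma^TAx\quad\text{s.t.}\quad Ax-b\ge0,\tag{11}$$

with $\gamma>0$ and with $A\in\mathbb R^{n\times n}$ as close to the identity as desired, that has the following property. For every $p$, each map $t\mapsto y(t)$ on $[0,1)$ with $(y(t),t)\in\Sigma^\circ$ has at least $3^{n-1}$ discontinuities. The same is true for all data sufficiently near $(A,b,\gamma)$.

*Proof.* We place all constraints at the point where $\psi''$ is smallest. A small symmetric coupling then makes the equations of $Z$ iterate the Chebyshev polynomial $T(\xi)=4\xi^3-3\xi$, composed with a cube root.

*Step 1: the program.* By (4), $\psi''$ has its unique global minimum at $u_0=1+1/\sqrt3$, which is a simple zero of $\psi'''$. Put $\kappa=-\psi''(u_0)>0$ and

$$\sigma(z)=\psi'(u_0+z)-\psi'(u_0)+\kappa z .$$

The function $\sigma$ increases strictly, and $\sigma(z)=\beta z^3+O(z^4)$ near $0$ with $\beta>0$. Also $\sigma(z)/z\to\kappa$ as $|z|\to\infty$. Hence, for some $c_0>0$,

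$$|\sigma(z)|\ge c_0\min\{|z|,|z|^3\}\qquad(z\in\mathbb R).\tag{12}$$

Let $\Lambda$ be the $n\times n$ matrix with $\Lambda_{ij}=-3\cdot4^{i-1-j}$ for $j<i$, with $\Lambda_{nn}=\frac34$, and with all other entries zero. Put $D=2n+1$. For small $\varepsilon>0$ define a symmetric matrix $S$ and a vector $\ell$ by

$$S_{ij}=S_{ji}=\beta\,\varepsilon^{2D+3i-j}\Lambda_{ij}\quad(j\le i),\qquad\ell_i=4^{i-1}\varepsilon^{3i}.$$

Choose $r_0>0$ with $R_0:=R(r_0)=2/\kappa$, and write $\mathbf 1=(1,\dots,1)^T$. Set

$$A=(I-S/\kappa)^{-1/2},\qquad\gamma=R'(r_0)\psi'(u_0)\mathbf 1-R_0\ell .$$

Then $A\to I$ as $\varepsilon\to0$, and $\gamma>0$ for small $\varepsilon$.

Use $u=b-Ax$ as the variable, and let $\psi'$ act componentwise. The equation $\nabla_xV=0$ for (11) is equivalent to

$$2(AA^T)^{-1}(u-b)+R(r)\,\psi'(u)=r\gamma,\tag{13}$$

and $2(AA^T)^{-1}=R_0(\kappa I-S)$. We define $b$ by requiring that $(u,r)=(u_0\mathbf 1,r_0)$ solve (13).

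*Step 2: rescaling.* Write $u=u_0\mathbf 1+z$ and $r=r_0+\theta$. Subtracting the equation that defines $b$, we turn (13) into

$$\sigma(z_i)=(Sz)_i-\theta\ell_i-E_i,\qquad E_i=\frac{(R(r)-R_0)\psi'(u_0+z_i)-\theta R'(r_0)\psi'(u_0)}{R_0}.$$

Since $\psi'$ and $\psi''$ are bounded, $E_i=O(|\theta||z_i|+\theta^2)$ for all $z_i\in\mathbb R$ and small $\theta$.

Now substitute $z_i=\varepsilon^{D+i}\xi_i$ and $\theta=-\beta\varepsilon^{3D}\tau$, with $\tau\in[-1,1]$. Divide the $i$-th equation by $\beta\varepsilon^{3(D+i)}$. The term $(Sz)_i$ becomes

$$(\Lambda\xi)_i+\sum_{j>i}\varepsilon^{4(j-i)}\Lambda_{ji}\xi_j,$$

and $E_i$ becomes $O(\varepsilon^{D-2i}|\xi_i|+\varepsilon^{3D-3i})$. Hence, uniformly in $\xi\in\mathbb R^n$ and $\tau$,

$$\frac{\sigma(\varepsilon^{D+i}\xi_i)}{\beta\varepsilon^{3(D+i)}}=(\Lambda\xi)_i+4^{i-1}\tau+O\big(\varepsilon(1+\|\xi\|_\infty)\big).\tag{14}$$

For given $\varepsilon$, a sufficiently small change of $(A,b,\gamma)$ in (13) adds at most $\varepsilon(1+\|\xi\|_\infty)$ to the error. So the rest of the proof covers nearby data as well.

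*Step 3: all solutions obey the limit system.* Let $\xi$ be any solution and put $X=\|\xi\|_\infty$. Apply (12) and (14) to an index with $|\xi_i|=X$. This gives

$$\min\{X^3,X/\varepsilon\}\le C(1+X),$$

with $C$ independent of $\varepsilon$ and $\tau$. So $X$ is bounded uniformly for small $\varepsilon$, and the left-hand side of (14) is $\xi_i^3+O(\varepsilon)$.

Define $\eta_1=\tau$ and $\eta_{i+1}=4\eta_i-3\xi_i$. By the choice of $\Lambda$, (14) now reads

$$\xi_i^3=\eta_i+O(\varepsilon)\quad(i<n),\qquad T(\xi_n)=4\eta_n+O(\varepsilon).$$

Put $\Theta(\eta)=T(\eta^{1/3})=4\eta-3\eta^{1/3}$. The real cube root is uniformly continuous, so $\eta_{i+1}=\Theta(\eta_i)+o(1)$ uniformly as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that every solution with $\tau\in[-1,1]$ satisfies

$$|T(\xi_n)-4\Theta^{n-1}(\tau)|<1,\tag{15}$$

where $\Theta^{n-1}$ denotes the iterate.

*Step 4: counting.* The function $\Theta$ maps each of $[-1,-\frac18]$, $[-\frac18,\frac18]$ and $[\frac18,1]$ homeomorphically onto $[-1,1]$. So there are $3^{n-1}$ disjoint closed subintervals of $[-1,1]$ that $\Theta^{n-1}$ maps homeomorphically onto $[-\frac12,\frac12]$. They correspond to disjoint closed intervals of values of $t$.

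Suppose a selection is continuous on one of them. Then $\xi_n$ is a continuous function of $w=\Theta^{n-1}(\tau)\in[-\frac12,\frac12]$. At $w=-\frac12$, (15) gives $T(\xi_n)<-1$, so $\xi_n<-1$. Likewise $\xi_n>1$ at $w=\frac12$. Hence there are $w_1<w_2$ with $\xi_n(w_1)=-\frac12$ and $\xi_n(w_2)=\frac12$.

But $T(-\frac12)=1$ and $T(\frac12)=-1$, so (15) gives $w_1>0>w_2$, a contradiction. Each of the intervals therefore contains a discontinuity. $\square$

**Remark 4.4.** Problem (11) has the unique solution $A^{-1}b$. By Lemma 2.2, selections exist for large $p$, and the min–max points provide one whose $x$-component converges to this solution. The intervals found in the proof are very short. The theorem concerns methods that follow the branches, and does not apply to one that steps over these intervals or moves to the sphere $\|y\|^2=p$.

### The penalties that avoid turning points

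**Theorem 4.5.** Let $\chi$ be as in Section 2.

(a) Suppose that $\chi^2$ is convex, and let $P$ be a convex program with a non-empty bounded solution set. For all large $p$, the set $\Sigma^\circ$ is a curve of points of Type 1, with one point for each $t\in[0,1)$. The limit points of $x$ as $t\to1$ solve $P$.

(b) Suppose that $\chi^2$ is not convex. For every $n$ there is a linear program in $n$ variables, with $2n$ inequalities describing a box, that has the following property for all large $p$. All inner points are of Type 1 or 3, and the curve issuing from $(0,0)$ begins with an arc of inner points that contains at least $3^n-1$ points of Type 3.

*Proof.* (a) The function $\psi$ is convex and non-decreasing, so $\Psi$ is convex and $\nabla_x^2V\succeq2I$. For each $r$ the only critical point of $V(\cdot,r)$ is its minimizer, which is non-degenerate. The claim follows from Lemmas 2.1 and 2.2.

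(b) We choose the data of (5) so that Lemma 3.1 applies. Put $\phi_b(x)=2x/\psi'(b-x)$ on $[0,b)$, so that $\varphi_i(x)=a_i^{-2}\phi_{b_i}(a_ix)$.

*Non-degeneracy.* On $\{\psi''<0\}$ define $B(u)=u-\psi'(u)/\psi''(u)$. With $u=b-x$ we have $(\log\phi_b)'(x)=1/x+\psi''(u)/\psi'(u)$. This can vanish only where $\psi''(u)<0$, and there it equals

$$\frac{B(u)-b}{(b-u)(B(u)-u)} .$$

So all critical points of $\phi_b$ are non-degenerate if $b$ is a regular value of $B$. By Sard's theorem this holds for almost every $b$, and we use only such values.

*Loops.* For $0<u'<u<b$ let

$$Q_b(u,u')=\frac{\phi_b(b-u)}{\phi_b(b-u')}=\frac{b-u}{b-u'}\cdot\frac{\psi'(u')}{\psi'(u)} .$$

This ratio increases strictly with $b$. We claim that if $Q_b(u,u')>1$, then $\phi_b$ has a loop $[L,H]$ with $H/L\ge Q_b(u,u')$.

To see this, maximize $\phi_b(\xi)/\phi_b(\xi')$ over all $0<\xi\le\xi'<b$ with $\phi_b(\xi')\le\phi_b(b-u')$. The last condition keeps $\xi'$ away from $b$. As $\xi'\to0$, the upper limit of the ratio is at most $1$. If $\xi'$ stays away from $0$ and $\xi\to0$, the ratio tends to $0$. So the maximum is attained, at some $\xi<\xi'$, and it is at least $Q_b(u,u')$. A larger value of $\phi_b$ than $\phi_b(\xi)$ to the left of $\xi'$ would increase the ratio, as would a smaller value than $\phi_b(\xi')$ to the right of $\xi$. Hence $[\phi_b(\xi'),\phi_b(\xi)]$ is a loop, and the claim holds.

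*Nesting.* Since $\psi$ is not convex, there are $0<u'<u$ with $\psi'(u')>\psi'(u)$. Then $Q_{b_1}(u,u')>1$ for large $b_1$, so $\phi_{b_1}$ has a loop, attained at points $\xi<\xi'$. For $b_2>b_1$, apply the claim to the pair $(b_1-\xi,\,b_1-\xi')$. It gives a loop of $\phi_{b_2}$ with strictly larger ratio $H/L$. Continuing in this way, we obtain $b_1<\dots<b_n$ and loops $[L_i,H_i]$ of $\phi_{b_i}$ whose ratios $q_i=H_i/L_i$ increase strictly.

With $a_i=(L_iH_i)^{1/4}$, the functions $\varphi_i$ have the strictly nested loops $[q_i^{-1/2},q_i^{1/2}]$. Each $\varphi_i$ has at most countably many critical values. A small change of the $a_i$ therefore makes these sets of values disjoint and keeps the loops nested. So Lemma 3.1 applies.

Finally, add the constraints $x_i\le b_i/a_i+1$. They change neither $Z$ nor $V$ near $Z$, because $\partial_iV>0$ for $x_i\ge b_i/a_i$. The arc given by Lemma 3.1 is compact, so it satisfies (2) for all large $p$. $\square$

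**Remark 4.6.** The two penalties suggested in [2] lie on opposite sides of this theorem. By (4), $\chi_1^2$ is not convex. For $\chi_2$ we have $\psi''(u)=(2+4/u+4/u^2)e^{-2/u}>0$ when $u>0$, so part (a) applies.

## 5. CONCLUSIONS

For the penalty $e^{1/u}$ and a sufficiently large ball, the regularity theorems of [2] cannot be supplemented by a subexponential bound on the number of singularities. This remains so for linear programs and after perturbation. A second family of linear programs shows that jumps between inner points do not give a polynomial bound either. For fixed $n$, the lower bound of Theorem 4.1 grows like $s^n$ in the number $s$ of inequalities. We have not proved a matching upper bound.

On convex programs with a non-empty bounded solution set, and for large $p$, the inner singularities are caused by the penalty alone. Within the class considered here, they disappear for all such programs exactly when $\chi^2$ is convex. This favours $-ue^{1/u}$ over $e^{1/u}$ in implementations.
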